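# A Short Regret Proof for Latent Order Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent order bandit, a hidden state determines a partial order of the mean rewards. Carlsson et al. (2026) introduced the algorithm **lobUCB** for this problem, and their main theorem bounds its instance-dependent and worst-case regret. We give a short, self-contained proof of that theorem, for the same algorithm and confidence radius, with explicit constants. One Gaussian integral bounds how often the confidence intervals fail, and one pathwise inequality then yields both regret bounds. The proof needs no peeling, maximal inequality, union bound over sample sizes, or splitting of arms by gap. It also closes a gap in the original argument, which applies a fixed-sample tail bound to an adaptively chosen number of samples.

## 1 Introduction

Prior knowledge about rewards can spare a bandit algorithm much of its exploration. Latent bandits supply this knowledge as a finite list of reward models (Maillard and Mannor, 2014; Hong et al., 2020). Latent order bandits (LOB) ask for less: each of $m$ states comes only with a partial order of the $k$ arms. Carlsson et al. (2026, Theorem 2) state that their algorithm **lobUCB** has logarithmic regret on every instance and $O(\sigma\sqrt{\min(k,m)T\log T})$ regret in the worst case.

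Theirs is the only proof of this theorem that we know of. It bounds the failure probability of each confidence interval by $2t^{-2}$, counts suboptimal plays when no interval fails, and obtains the worst-case rate by splitting the arms at an optimized gap. The first step treats the number of plays of an arm as deterministic, which is not valid under adaptive sampling (Appendix B).

The usual remedy is a union bound over the possible sample sizes (Auer et al., 2002; Lattimore and Munos, 2014). For the radius of **lobUCB**, this gives $2/t$, which is not summable. The theorem's constant term then grows by a factor $\log T$, a loss that cannot be absorbed when the gaps are large relative to $\sigma$. Peeling recovers the constant term (Garivier and Moulines, 2008; Bubeck, 2010; Garivier, 2013). It does so by cutting the sample sizes into geometric slices and tuning an exponential bound for each slice and each tail. Is there a direct route to the full theorem?

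**Contributions.** (i) We bound the failure probability for all sample sizes and both tails at once, by applying Markov's inequality to a single Gaussian mixture at a fixed round. (ii) We read both regret bounds off one pathwise inequality, so the worst case needs no gap threshold. Together, these steps give a complete proof with explicit constants that invokes no outside concentration or regret theorem (Section 3 and Appendix A). The ingredients are classical and are credited in Section 4.

## 2 Latent order bandits

In round $t=1,\dots,T$, an agent with history $\mathcal D_t=((a_u,r_u))_{u<t}$ chooses an arm $a_t\in[k]$ and observes a reward $r_t$. The arms have unknown means $\boldsymbol\mu=(\mu_1,\dots,\mu_k)$. Rewards are sub-Gaussian with variance proxy $\sigma^2>0$:

$$
\mathbb E\big[e^{\lambda(r_t-\mu_{a_t})/\sigma}\,\big|\,\mathcal D_t,a_t\big]\le e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{1}
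$$

Let $a^*$ be an optimal arm, $\Delta_a=\mu_{a^*}-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$. The regret is $\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}$.

**LOB instances.** For each state $s\in[m]$, the agent knows a strict partial order $\prec_s$, where $a\prec_s a'$ means that $a$ is the better arm. Write

$$
\mathcal H_s=\{\boldsymbol\nu\in\mathbb R^k:\nu_a>\nu_{a'}\text{ whenever }a\prec_s a'\},\qquad 
\mathrm{Max}(s)=\{a:\text{no }a'\text{ has }a'\prec_s a\}.
$$

An instance is a pair $(s^*,\boldsymbol\mu)$ with $\boldsymbol\mu\in\mathcal H_{s^*}$. No arm has a larger mean than $a^*$, so $a^*\in\mathrm{Max}(s^*)$.

Let $\mathcal A_0=\bigcup_s\mathrm{Max}(s)$ and $q=|\mathcal A_0|$. Carlsson et al. assume that every state has a unique optimal arm, so that $q\le\min(k,m)$. We need this assumption only to replace $q$ by $\min(k,m)$ at the end.

## 3 Algorithm and regret

### 3.1 The upper-confidence bound algorithm: lobUCB

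Let $N_a(t)$ be the number of plays of arm $a$ before round $t$, and let $\hat\mu_a(t)$ be their average reward. With confidence parameter $c=\sigma$, round $t$ of **lobUCB** (Carlsson et al., 2026, Section 3.1) proceeds as follows.

1. For every arm, set $L_a(t)=\hat\mu_a(t)-B_a(t)$ and $U_a(t)=\hat\mu_a(t)+B_a(t)$, where $B_a(t)=\sigma\sqrt{4\log t/N_a(t)}$.
2. Form the feasible states $\mathcal S_t=\{s:\mathcal H_s\cap\prod_a[L_a(t),U_a(t)]\neq\emptyset\}$ and the active arms $\mathcal A_t=\bigcup_{s\in\mathcal S_t}\mathrm{Max}(s)$.
3. Play any $a_t\in\arg\max_{a\in\mathcal A_t}U_a(t)$.

The original description leaves two cases implicit. As usual, an unplayed arm has interval $\mathbb R$ and $U_a(t)=+\infty$. If no state is feasible, we allow any arm of $\mathcal A_0$ to be played.

**Theorem 1** (Theorem 2 of Carlsson et al., 2026, with explicit constants). *On any LOB instance satisfying (1), and for every $T\ge1$, **lobUCB** with $c=\sigma$ satisfies*

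$$
\mathrm{Reg}(T)\le\sum_{a\in\mathcal A_0:\,\Delta_a>0}\frac{16\sigma^2\log T}{\Delta_a}+11q\Delta_{\max} \tag{2}
$$

*and*

$$
\mathrm{Reg}(T)\le 4\sigma\sqrt{qT\log T}+11q\Delta_{\max}. \tag{3}
$$

*Proof sketch.* Multiplying (1) along the plays of an arm and averaging over $\lambda\sim\mathcal N(0,9)$ gives a nonnegative variable of mean at most one. This variable exceeds $t^{1.3}/3$ whenever the arm's interval misses its mean in round $t$. Hence at most $11q$ rounds, in expectation, involve a miss or a first play. If arm $a$ is played in $n_a$ of the other rounds, the last of these plays shows that $n_a\Delta_a^2\le16\sigma^2\log T$. Dividing by $\Delta_a$ gives (2), and Cauchy–Schwarz gives (3). $\square$

Appendix A contains the complete proof.

### 3.2 The largest gap in the worst-case bound

Inequality (2) is the instance-dependent bound of Carlsson et al. With $q\le\min(k,m)$, inequality (3) is their worst-case bound $O(\sigma\sqrt{\min(k,m)T\log T})$, in which the $O$-notation suppresses the term that does not grow with $T$.

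That term can also be absorbed uniformly in the horizon. We always have $\mathrm{Reg}(T)\le T\Delta_{\max}$, so $11q$ in (3) can be replaced by $\min(T,11q)\le\sqrt{11qT}$. Since $11<16\log2$, every $T\ge2$ satisfies

$$
\mathrm{Reg}(T)\le4\Big(1+\frac{\Delta_{\max}}{\sigma}\Big)\,\sigma\sqrt{\min(k,m)\,T\log T}.
$$

No algorithm can avoid some dependence on $\Delta_{\max}$. Take $k=m=2$, the two opposite orders, and means $(D,0)$ or $(0,D)$. The first action has the same distribution in both instances, so one of them has regret at least $D/2$, however large $D$ is.

## 4 Discussion

We have derived the regret guarantee of **lobUCB** from one moment bound and one pathwise inequality. The simplification comes from asking little of the concentration step. The failure probabilities only have to be summable, so we can give up most of a factor $t$ from the fixed-sample rate $t^{-2}$. A union bound over sample sizes gives up the whole factor. Peeling works to lose only logarithms. A single wide Gaussian mixture loses $t^{0.7}$, which is affordable.

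The method of mixtures goes back to Robbins and Siegmund (1970) and was developed for self-normalized processes by de la Peña et al. (2004). Our moment bound (4) is the scalar, fixed-time case of one that Abbasi-Yadkori et al. (2011) use to design new confidence intervals. We reprove it and use it to certify the existing intervals of **lobUCB**.

The optimism comparison is that of Auer et al. (2002), and Carlsson et al. (2026) use it too, together with the observation that valid intervals keep the true state feasible. The closest analysis for general structured bandits is that of Lattimore and Munos (2014). Their proof handles the radius $\sigma\sqrt{2\alpha\log t/N_a(t)}$ for $\alpha>2$, whereas **lobUCB** sits at $\alpha=2$. Gupta et al. (2018) study UCB restricted to plausibly optimal arms, and Krishnamurthy (2025) emphasizes the separation of such proofs into a concentration part and a deterministic part. Applying Cauchy–Schwarz to squared gaps is familiar from linear bandits (Dani et al., 2008).

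**Limitations.** We simplify and complete the proof, but do not improve the rates. As in the original theorem, the orders enter the bounds only through $\mathcal A_0$. The constants are not optimized, and the argument does not address the posterior sampling algorithm **lobTS**.

## Appendix A: Proof of the regret bound

**Theorem 1 (Restated).** *On any LOB instance satisfying (1), and for every $T\ge1$, **lobUCB** with $c=\sigma$ satisfies*

$$
\mathrm{Reg}(T)\le\min\Bigg\{\sum_{a\in\mathcal A_0:\,\Delta_a>0}\frac{16\sigma^2\log T}{\Delta_a},\ \ 4\sigma\sqrt{qT\log T}\Bigg\}+11q\Delta_{\max}.
$$

*Proof.* Say that arm $a$ *misses* in round $t$ if $\mu_a\notin[L_a(t),U_a(t)]$. Call a round *regular* if no arm misses and the chosen arm has been played before.

**How many rounds are not regular?** Fix an arm $a$ and a round $t$. Write $N=N_a(t)$ and $X=\sum_{u<t}\mathbf 1[a_u=a](r_u-\mu_a)/\sigma$. Applying (1) successively in rounds $t-1,\dots,1$ gives $\mathbb E\,e^{\lambda X-\lambda^2N/2}\le1$ for every $\lambda\in\mathbb R$. Averaging over $\lambda\sim\mathcal N(0,9)$ by Tonelli's theorem, and completing the square, we get $\mathbb EM\le1$ for

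$$
M=\int_{\mathbb R}e^{\lambda X-\lambda^2N/2}\,\frac{e^{-\lambda^2/18}}{3\sqrt{2\pi}}\,d\lambda
=\frac{1}{3\sqrt{N+1/9}}\exp\left(\frac{X^2}{2(N+1/9)}\right). \tag{4}
$$

If $a$ misses, then $1\le N\le t-1$ and $X^2>4N\log t\ge3.6\,(N+1/9)\log t$, so $M>t^{1.8}/(3\sqrt t)$. By Markov's inequality, this has probability at most $3t^{-1.3}$.

Only the $q$ arms of $\mathcal A_0$ are ever played, each has at most one first play, and an unplayed arm cannot miss. The expected number of rounds that are not regular is therefore at most

$$
q+3q\sum_{t\ge2}t^{-1.3}\le q+3q\int_1^\infty x^{-1.3}\,dx=11q.
$$

**How often is an arm played in regular rounds?** Let $n_a$ be the number of regular rounds up to $T$ in which $a$ is played. If $n_a\ge1$, let $t$ be the last of them. The first play of $a$ was not regular, so $N_a(t)\ge n_a$. No arm misses in round $t$, so $\boldsymbol\mu$ itself shows that $s^*\in\mathcal S_t$, and hence $a^*\in\mathcal A_t$. Thus

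$$
\mu_{a^*}\le U_{a^*}(t)\le U_a(t)\le\mu_a+2B_a(t)\le\mu_a+4\sigma\sqrt{(\log T)/n_a}.
$$

On every sample path, and trivially also when $n_a=0$, we obtain

$$
n_a\Delta_a^2\le16\sigma^2\log T. \tag{5}
$$

**Both regret bounds.** Charging $\Delta_{\max}$ for each round that is not regular gives

$$
\mathrm{Reg}(T)\le\mathbb E\sum_{a\in\mathcal A_0}n_a\Delta_a+11q\Delta_{\max}.
$$

By (5), $n_a\Delta_a\le16\sigma^2(\log T)/\Delta_a$ whenever $\Delta_a>0$, which proves (2). By Cauchy–Schwarz, (5) and $\sum_an_a\le T$,

$$
\sum_{a\in\mathcal A_0}n_a\Delta_a\le\Big(\sum_{a\in\mathcal A_0}n_a\Big)^{1/2}\Big(\sum_{a\in\mathcal A_0}n_a\Delta_a^2\Big)^{1/2}\le4\sigma\sqrt{qT\log T},
$$

which proves (3). $\blacksquare$

## Appendix B: A note on adaptive sample sizes

This note is not used in the proof of Theorem 1. Carlsson et al. (2026, Appendix A) bound the probability of a miss by $2t^{-2}$ without using any property of the sampling rule. The following observation shows that this step cannot be justified in that generality.

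**Observation 1.** *Let $k\ge2$, and let arm $a$ have i.i.d. $\mathcal N(\mu_a,\sigma^2)$ rewards. For every sufficiently large $t$, there is a policy under which $a$ misses in round $t$ with probability greater than $2t^{-2}$.*

*Proof.* Let $Z_n$ be the standardized mean of the first $n$ rewards of $a$, and let $x=2\sqrt{\log t}$. Play $a$ until $|Z_n|>x$, and another arm from then on. Then $a$ misses in round $t$ exactly when $|Z_n|>x$ for some $n<t$.

Consider only the $J=\lceil\log_4t\rceil$ powers of four below $t$. For each of them, the Gaussian tail asymptotic gives $\Pr[|Z_n|>x]=(1+o(1))\,t^{-2}/\sqrt{2\pi\log t}$. For two distinct powers $n,n'$, the correlation of $Z_n$ and $Z_{n'}$ lies in $[0,1/2]$, so $Z_n\pm Z_{n'}$ has variance at most $3$. Hence

$$
\Pr[|Z_n|>x,\ |Z_{n'}|>x]\le\sum_{\pm}\Pr[|Z_n\pm Z_{n'}|>2x]\le4t^{-8/3}.
$$

By Bonferroni's inequality, the probability of a miss is at least

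$$
(1+o(1))\frac{J\,t^{-2}}{\sqrt{2\pi\log t}}-2J^2t^{-8/3}=\Omega\big(t^{-2}\sqrt{\log t}\big),
$$

which exceeds $2t^{-2}$ for large $t$. $\blacksquare$
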